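# Which Transport Map Does the Wasserstein-1 Flow Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idealized training of a Wasserstein GAN moves samples down the gradient of a Kantorovich potential for the distance cost. One would expect it to solve Monge's problem for that cost. We show that it is governed instead by Brenier's map, the optimizer for the *quadratic* cost. Suppose the data have a positive density on a convex domain that contains the initial samples. Then the flow can deliver the samples with mean path length $W_1$ if and only if Brenier's map is also optimal for the distance cost, and such a delivery realizes Brenier's map. The necessity holds also for every small-step limit of the forward Euler scheme. Near a smooth data distribution on a bounded convex domain, the flow learns Brenier's map to first order, whether or not that map is optimal for the distance cost. In dimension at least two, the distance cost of the learned coupling can exceed $W_1$ by a factor of order $\log(1/W_1)$.

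## 1. Introduction

Malik and Huang (2024) recently interpreted Wasserstein generative adversarial networks (WGANs; Arjovsky et al., 2017) as a discretization of a distribution-dependent ordinary differential equation (ODE). Each sample follows the negative gradient of a Kantorovich potential for the Wasserstein-1 loss. For the Wasserstein-2 loss, the outcome of such a procedure is known: samples move in straight lines, and the end-to-end map is Brenier's (Leygonie et al., 2019; Huang and Malik, 2024).

The natural guess for the Wasserstein-1 loss is that the end-to-end map solves Monge's problem for the distance cost. Leygonie et al. (2019, Appendix A.5) report experiments that suggest this. Milne et al. (2021) prove that gradient steps stay on an optimal route until the first samples reach their targets. We ask a question that we have not seen raised: *could the quadratic cost, which appears nowhere in the WGAN loss, be what determines the learned map?*

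The difficulty begins where the analysis of Milne et al. stops. Once some samples have arrived, the potential is in general far from unique around them, and its gradient has no a priori continuity. Moreover, a potential that moves some samples at unit speed need not be able to hold their neighbors still.

Our starting point is that the gradient of a potential takes the same value at a sample and at its target. The flux of samples is therefore a gradient field weighted by the *data* distribution, plus a remainder that is independent of the choice of potential (Proposition 3.1). Our first main result, Theorem 4.1, uses this to characterize when the flow can transport without wasted motion. Monge's problem may have infinitely many solutions, but the flow can follow only one that is also Brenier's map. Between Gaussians, this leaves just translations and dilations. Our second main result, Theorem 5.1, shows that near the data the flow learns Brenier's map to first order in every case. Theorem 5.2 then shows that the learned coupling need not solve Monge's problem even up to a constant factor.

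Other gradient flows are known not to produce optimal maps, including the Fokker–Planck flow (Lavenant and Santambrogio, 2022) and the sliced-Wasserstein flow (Cozzi and Santambrogio, 2025). The present flow is different in that it solves an exact transport problem at every instant, and yet selects the optimizer of another cost. Milne et al. (2022) recover a Monge map from a single potential when the data lie on a submanifold of codimension at least two. Section 4.1 shows that singular data can indeed behave differently from ours.

Section 2 fixes notation, and Section 3 formulates the problem. Sections 4 and 5 state the global and local results. Section 6 discusses limitations, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Mathematical Preliminaries

Let $\mathcal L^d$ be Lebesgue measure, and let $\mathcal P_1$ be the set of probability measures on $\mathbb R^d$ with finite first moment. The data distribution $\nu$ and the initial distribution $\mu_0$ belong to $\mathcal P_1$. Both have densities, except that $\nu$ is discrete in Section 4.1. Set
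$$J(\mu):=W_1(\mu,\nu)=\max_{\operatorname{Lip}(\varphi)\le1}\int\varphi\,d(\mu-\nu),$$
and let $\mathcal K(\mu)$ be the set of maximizers, the *Kantorovich potentials*. Given $\varphi\in\mathcal K(\mu)$, a coupling $(X,Z)$ of $\mu$ and $\nu$ is $W_1$-optimal if and only if $\varphi(X)-\varphi(Z)=|X-Z|$ a.s.

**Remark 2.1.** A segment $[z,x]$ is a *ray* of a 1-Lipschitz function $\varphi$ if $\varphi(x)-\varphi(z)=|x-z|>0$. Then $\varphi$ is differentiable at the interior points of the segment (Santambrogio, 2015, Lemmas 3.5 and 3.6). At every point of the closed segment where $\varphi$ is differentiable, $\nabla\varphi=(x-z)/|x-z|$.

**Definition 2.1.** *Brenier's map* $T$ is the $\mu_0$-a.e. unique gradient of a convex function that pushes $\mu_0$ to $\nu$.

This map exists, induces the only cyclically monotone coupling, and has an a.e. inverse $\nabla w$ with $w$ convex. It minimizes the quadratic cost when second moments are finite (Brenier, 1991; McCann, 1995).

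## 3. Problem Formulation

The ODE of Malik and Huang (2024) is
$$dY_t=-\nabla\varphi_t(Y_t)\,dt,\qquad \varphi_t\in\mathcal K(\mu_t),\qquad \mu_t:=\operatorname{Law}(Y_t).\tag{3.1}$$

**Definition 3.1.** A *solution* is a process with $Y_0\sim\mu_0$ and $\mu_t\ll\mathcal L^d$ for all $t$ that satisfies (3.1) in integral form. Here $(t,x)\mapsto\varphi_t(x)$ is Borel and $\varphi_t\in\mathcal K(\mu_t)$ for a.e. $t$.

Their forward Euler scheme is
$$Y_{n+1,\epsilon}=Y_{n,\epsilon}-\epsilon\nabla\varphi_{n,\epsilon}(Y_{n,\epsilon}),\qquad \varphi_{n,\epsilon}\in\mathcal K(\operatorname{Law}(Y_{n,\epsilon})),\qquad Y_{0,\epsilon}\sim\mu_0.\tag{3.2}$$
As they do, we consider runs whose iterates have densities. The potentials are otherwise arbitrary.

**Definition 3.2.** An *Euler limit* is a limit in law on $C([0,\infty);\mathbb R^d)$, along some $\epsilon_k\to0$, of the piecewise linear interpolations of (3.2).

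The interpolations are 1-Lipschitz in time, so their laws are tight. Any process that carries $\mu_0$ to $\nu$ has mean path length at least $J(\mu_0)$.

**Definition 3.3.** A solution or Euler limit is *efficient* if
$$\mathbb E\int_0^\infty|\dot Y_t|\,dt=J(\mu_0)\qquad\text{and}\qquad Y_\infty:=\lim_{t\to\infty}Y_t\sim\nu .$$

We want to know when efficiency is possible, and what the coupling $(Y_0,Y_\infty)$ is. Call $\mu\in\mathcal P_1$ *regular* if some $\psi\in\mathcal K(\mu)$ is differentiable $\mu$-a.e. Every measure with a density is regular.

**Proposition 3.1.** *Let $\psi\in\mathcal K(\mu)$ be differentiable $\mu$-a.e.*

*(i) For every $W_1$-optimal coupling $(X,Z)$ of $\mu$ and $\nu$, we have $\nabla\psi(X)=\nabla\psi(Z)$ a.s.*

*(ii) The vector measure $R(\mu):=\nabla\psi\,(\mu-\nu)$ does not depend on $\psi$. For bounded Lipschitz vector fields $\xi$, it satisfies $|\int\xi\cdot dR(\mu)|\le\operatorname{Lip}(\xi)J(\mu)$.*

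*(iii) If the measures $\mu^k$ are regular and $W_1(\mu^k,\mu)\to0$, then $R(\mu^k)\to R(\mu)$ weakly.*

*Proof.* Almost surely $\psi$ is differentiable at both $X$ and $Z$, so (i) follows from Remark 2.1. Hence, for bounded continuous $\xi$,
$$\int\xi\cdot\nabla\psi\,d(\mu-\nu)=\mathbb E\,B_\xi(X,Z),\qquad B_\xi(x,z):=(\xi(x)-\xi(z))\cdot\frac{x-z}{|x-z|},$$
where $B_\xi(x,x):=0$. The right side does not involve $\psi$, which gives (ii). For (iii), optimal couplings of $\mu^k$ and $\nu$ are tight, and each limit point is optimal for $\mu$ and $\nu$. Since $B_\xi$ is bounded and continuous, the claim follows. ∎

## 4. Efficient Transport by ODE (3.1)

**Assumption 4.1.** The density of $\nu$ is positive a.e. on an open convex set $\Omega$ and zero outside it. The case $\Omega=\mathbb R^d$ is allowed.

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(i) If a solution or Euler limit $Y$ is efficient, then Brenier's map $T$ is $W_1$-optimal, and a.s.*
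$$Y_t=Y_0+\min\{t,|T(Y_0)-Y_0|\}\,\frac{T(Y_0)-Y_0}{|T(Y_0)-Y_0|}\quad\text{for all }t\ge0,\tag{4.1}$$
*with $0/0:=0$. In particular, $Y_\infty=T(Y_0)$.*

*(ii) Conversely, if $\mu_0(\Omega)=1$ and $T$ is $W_1$-optimal, then (4.1) is an efficient solution.*

The proof is in Appendix A.2 and needs no regularity of the densities. Efficiency first forces $Y_0=\nabla w(Y_\infty)$ for a locally Lipschitz function $w$. The main work is to prove that $w$ is convex. We do this with a planar circulation argument, related to the factorization of rank-one Lipschitz maps through trees (Wenger and Young, 2014).

In dimension one, $T$ is the monotone map and is always $W_1$-optimal. In higher dimensions the condition is very restrictive.

**Corollary 4.1.** *Let $\mu_0$ and $\nu$ be nondegenerate Gaussians. An efficient solution exists if and only if $T$ is a translation or a dilation $x\mapsto x-cP(x-x_1)$, where $P$ is an orthogonal projection and $c<1$. In all other cases, no Euler limit is efficient either.*

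*Proof.* Brenier's map is affine with positive definite linear part. Write $p(x):=x-T(x)=M(x-x_1)+b$, with $M$ symmetric, $M<I$ and $b\in\ker M$.

If $T$ is $W_1$-optimal, then $p/|p|$ is a gradient on $\{p\ne0\}$ by Remark 2.1. Symmetry of its derivative means that $Mp$ is parallel to $p$. If $M=0$, then $T$ is a translation. Otherwise, for each nonzero $u$ in the range of $M$, the nonzero vector $Mu$ is parallel to $u+b$. Thus $b=0$ and every such $u$ is an eigenvector, so $M=cP$.

Conversely, optimality is certified by a linear potential for a translation, and by $\operatorname{sign}(c)|P(x-x_1)|$ for a dilation. Now apply Theorem 4.1. ∎

For example, neither the ODE nor its Euler limits can carry $N(0,I_2)$ efficiently to $N(0,\operatorname{diag}(4,9))$.

### 4.1. A Comparison: Continuous and Finite Data

Theorem 4.1 fails for finite data. Let $d\ge2$ and $\nu=\sum_{j=1}^Np_j\delta_{y_j}$ with $p_j>0$, and take $\psi\in\mathcal K(\mu_0)$. The $W_1$-optimal map equals $y_j$ on the open cell
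$$A_j=\{x:\psi(y_j)+|x-y_j|<\psi(y_i)+|x-y_i|\text{ for all }i\ne j\}$$
(Hartmann and Schuhmacher, 2020). By the triangle inequality, $A_j$ contains $y_j$ and is star-shaped about it.

Suppose $\epsilon$ is so small that $B(y_j,\epsilon)\subset A_j$ for all $j$. A step of length $\epsilon$ toward $y_j$ then keeps a sample in $A_j$. The assignment remains optimal, as certified by $\min_i\{\psi(y_i)+|\cdot-y_i|\}$. By Remark 2.1 and induction, every step of (3.2) points toward the assigned atom.

The Euler limit is therefore efficient and learns the $W_1$-optimal map. Its cells are in general bounded by hyperboloids, whereas the cells of Brenier's map are polyhedra.

## 5. The Learned Map Near the Data

We now drop the requirement of efficiency.

**Assumption 5.1.** The set $\Omega$ is open, bounded and convex, with smooth boundary. We have $\nu=e^{-V}\mathcal L^d|_\Omega$ with $V\in C^\infty(\overline\Omega)$, and $\mu_0(\Omega)=1$.

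Fix $\kappa\ge0$ with $D^2V\ge-\kappa I$. Let $H(\mu)$ be the relative entropy of $\mu$ with respect to $\nu$. Under Assumption 5.1, constants $c,C>0$ depend only on $\Omega$ and $V$.

**Definition 5.1.** A solution is *dissipative* if $H(\mu_0)<\infty$ and
$$H(\mu_t)\le H(\mu_0)+\kappa\int_0^tJ(\mu_s)\,ds\quad\text{for all }t.$$

For log-concave data one may take $\kappa=0$. The next result ensures that there is a learned coupling to study. Its proof is in Appendix A.3.

**Proposition 5.1.** *Let Assumption 5.1 hold. Every solution stays in $\overline\Omega$ and is at rest, with law $\nu$, from time $t_*:=CJ(\mu_0)^{1/(d+1)}$ on. If $H(\mu_0)<\infty$, a dissipative solution exists.*

**Theorem 5.1.** *Let Assumption 5.1 hold.*

*(i) For every solution and every vector field $\xi\in C^2(\overline\Omega)$,*
$$\big|\mathbb E\big[\xi(Y_0)\cdot(Y_\infty-T(Y_0))\big]\big|\le C\|\xi\|_{C^2}\,J(\mu_0)^{1+\frac1{d+1}}.$$

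*(ii) For every dissipative solution, with $\alpha:=1/(8d+16)$,*
$$\mathbb E|Y_\infty-T(Y_0)|^2\le C\,H(\mu_0)^{1+\alpha}.$$

The proof is in Appendix A.4. To interpret (ii), take $\mu_0=(1+\delta f)\nu$ with $f$ bounded, nonzero and of $\nu$-mean zero. Then $H(\mu_0)=O(\delta^2)$, while $\|T(Y_0)-Y_0\|_{L^2}\ge J(\mu_0)=c_f\delta$ for some $c_f>0$. Hence
$$\frac{\|Y_\infty-T(Y_0)\|_{L^2}}{\|T(Y_0)-Y_0\|_{L^2}}=O(\delta^\alpha),\qquad \frac{\mathbb E|Y_\infty-Y_0|^2}{W_2^2(\mu_0,\nu)}\to1\quad\text{as }\delta\downarrow0.$$

For a small, smooth gradient velocity field, such a conclusion would follow from a Taylor expansion. Here the velocity is merely bounded, and it has unit length on all unmatched samples however small $\delta$ is.

The flow is thus asymptotically optimal for the quadratic cost. It can be far from optimal for its own cost.

**Theorem 5.2.** *Let $d\ge2$ and let $\nu$ be as in Assumption 5.1. For all small $\delta>0$, there is a smooth initial density $\mu_0$ with $W_1(\mu_0,\nu)=\delta$ such that every solution satisfies*
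$$\mathbb E|Y_\infty-Y_0|\ge c\,\delta\log(1/\delta).$$
*These densities can be chosen so that $d\mu_0/d\nu\to1$ uniformly as $\delta\to0$.*

The proof is in Appendix A.5. It uses the classical logarithmic failure of the Helmholtz projection to be bounded on $L^1$.

## 6. Limitations

Theorem 4.1 concerns entire paths. It does not exclude an inefficient solution whose endpoints happen to form a $W_1$-optimal coupling, although Theorem 5.2 excludes this for its examples. We also do not prove that (3.2) converges to the efficient solution when one exists.

Section 5 concerns solutions of the ODE, not Euler limits, and makes no claim of uniqueness. We do not know whether every solution with $H(\mu_0)<\infty$ is dissipative. The exponents have not been optimized, and we do not know whether the logarithm in Theorem 5.2 is the worst possible loss. All results assume exact potentials and unrestricted generators, and we report no numerical experiments.

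## 7. Conclusion

For data with a positive density on a convex domain, the only $W_1$-optimal map that the Wasserstein-1 flow can follow efficiently is Brenier's. Near smooth data on a bounded convex domain, the flow learns Brenier's map to first order, even at the price of an unbounded factor in the distance cost.

## 8. Impact Statement

This work is theoretical. It may be relevant to applications, such as domain adaptation, that use the pairing of inputs and outputs learned by a WGAN.

## A. Theoretical Results

### A.1. Two Lemmas

**Lemma A.1.** *Let $\mu^k_t\ll\mathcal L^d$ and $\varphi^k_t\in\mathcal K(\mu^k_t)$ be piecewise constant in $t$. Suppose that, for every $t$, $W_1(\mu^k_t,\mu_t)\to0$ and $\mu_t$ is regular. Then there is a Borel family with $\varphi_t\in\mathcal K(\mu_t)$ for a.e. $t$ such that, along a subsequence,*
$$\nabla\varphi^k_t\,\mu^k_t\,dt\to\big(\nabla\varphi_t\,\nu+R(\mu_t)\big)\,dt$$
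*against continuous test fields with compact support in $[0,\infty)\times\mathbb R^d$.*

*Proof.* Normalize $\varphi^k_t(0)=0$. Along a subsequence, $\varphi^k\to\varphi$ weakly in $L^2(e^{-t-|x|}dt\,dx)$ and $\nabla\varphi^k\to\nabla\varphi$ weakly-$*$ in $L^\infty$. By Mazur's lemma and the Lipschitz bound, suitable convex combinations of tails converge locally uniformly in $x$ for a.e. $t$. They are dominated by $|x|$. Since
$$\int\varphi^k_t\,d(\mu_t-\nu)\ge J(\mu_t)-2W_1(\mu^k_t,\mu_t),$$
we get $\varphi_t\in\mathcal K(\mu_t)$ for a.e. $t$.

Now write $\nabla\varphi^k_t\,\mu^k_t=\nabla\varphi^k_t\,\nu+R(\mu^k_t)$. The first term converges because $\nu$ has a density. The second converges by Proposition 3.1(iii) and dominated convergence. ∎

**Lemma A.2.** *Let $O$ be a bounded open convex set. If a 1-Lipschitz function $\varphi$ has a ray of length $L$ in $\overline O$, then*
$$\int_O|\nabla\varphi|^2dx\ge\frac{\mathcal L^d(O)}4\Big(\frac{L}{4\operatorname{diam}O}\Big)^d.$$

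*Proof.* Let $[z,x]$ be the ray and put $\theta=L/(4\operatorname{diam}O)$. For $y\in O$, the segment $(1-\theta)[z,x]+\theta y$ lies in $O$ and has length at most $L$. Its endpoints are within $L/4$ of $z$ and $x$, so $\varphi$ rises by at least $L/2$ along it. For a.e. $y$, the mean of $|\nabla\varphi|^2$ on this segment is therefore at least $1/4$. Integrate over $y\in O$ and change variables. ∎

### A.2. Proof of Theorem 4.1

Fix $\psi\in\mathcal K(\mu_0)$. Steps 1–3 prove (i), and Step 4 proves (ii).

**Step 1: efficient samples move at unit speed and then stop.** Put $Z=Y_\infty$, $\ell=|Y_0-Z|$ and $e=(Y_0-Z)/\ell$. The three quantities in
$$\psi(Y_0)-\psi(Z)\le\ell\le\int_0^\infty|\dot Y_t|\,dt$$
have the same expectation, so they are a.s. equal. Thus $Y$ descends a ray of $\psi$ without turning back. That is, $\dot Y_t=-\sigma_te$ with $\sigma_t\in[0,1]$, and $\sigma_t=0$ once $Y_t=Z$.

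In particular, $(Y_t,Z)$ is $W_1$-optimal and $\psi\in\mathcal K(\mu_t)$. The function $\psi$ is a.s. differentiable at $Y_0$, at $Z$, and at all points between them. Hence $\mu_t$ is regular.

We claim that there are potentials $\varphi_t\in\mathcal K(\mu_t)$ such that, for a.e. $t$ and all bounded Borel $\xi$,
$$\mathbb E[\sigma_t\,\xi(Y_t)\cdot e]=\int\xi\cdot\nabla\varphi_t\,d\nu+\int\xi\cdot\nabla\psi\,d(\mu_t-\nu).\tag{A.1}$$
For a solution, this is Proposition 3.1(ii).

For an Euler limit, apply Lemma A.1 to the laws of $Y_{\lfloor t/\epsilon_k\rfloor,\epsilon_k}$. These converge to $\mu_t$ in $W_1$, since $|Y_{n,\epsilon}|\le|Y_{0,\epsilon}|+n\epsilon$ gives uniformly integrable first moments. For a continuous compactly supported field $\xi$, the functional $\omega\mapsto\int\xi(t,\omega_t)\cdot\dot\omega_t\,dt$ is bounded and continuous on 1-Lipschitz paths. Replacing $\omega_t$ inside $\xi$ by its value at the preceding grid time changes the functional by $o(1)$, uniformly. This gives (A.1) integrated in time. A countable dense family of test fields then gives equality of the two vector measures in (A.1) for a.e. $t$.

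On $\{Y_t\ne Z\}$, Remark 2.1 gives $\nabla\varphi_t(Z)=\nabla\psi(Z)=\nabla\psi(Y_t)=e$. So the right side of (A.1) is
$$\mathbb E[\xi(Y_t)\cdot e;\,Y_t\ne Z]+\mathbb E[\xi(Z)\cdot\nabla\varphi_t(Z);\,Y_t=Z].$$
Choose $\xi=\nabla\varphi_t$ where this gradient exists, and $\xi=\nabla\psi$ elsewhere (zero if neither exists). Then $\xi(Y_t)=e$ on $\{Y_t\ne Z\}$, and
$$\mathbb E[\sigma_t;\,Y_t\ne Z]=\mathbb P(Y_t\ne Z)+\mathbb E[|\nabla\varphi_t(Z)|^2;\,Y_t=Z].$$
Hence $\sigma_t=1$ before arrival and $\nabla\varphi_t(Z)=0$ after it.

It follows that $Y_t=Z+(\ell-t)_+e$. Also, $\ell=\int_0^\infty|\nabla\varphi_t(Z)|\,dt$ is a Borel function $\ell(Z)$. By Assumption 4.1, for a.e. $(t,z)\in(0,\infty)\times\Omega$,
$$\nabla\varphi_t(z)=\mathbf 1_{\{\ell(z)>t\}}\nabla\psi(z).\tag{A.2}$$
For a.e. such pair with $\ell(z)>t$, we also have $|\nabla\psi(z)|=1$, and $[z,z+(\ell(z)-t)\nabla\psi(z)]$ is a ray of $\varphi_t$.

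**Step 2: the displacement is a gradient.** We first show that $\ell$ is locally essentially bounded. Let $B=B(z_0,2r)\subset\Omega$. For a.e. $t$, if $\ell>t+r$ on a non-null subset of $B(z_0,r)$, then $\varphi_t$ has a ray of length $r$ in $B$. Lemma A.2 and (A.2) then bound $\mathcal L^d(B\cap\{\ell>t\})$ below, independently of $t$. This is impossible for large $t$, since $\ell<\infty$ a.e.

Fix $z_*\in\Omega$ and define
$$U(z):=\int_0^\infty\big(\varphi_t(z)-\varphi_t(z_*)\big)\,dt.$$
On each compact subset of $\Omega$, the integrand vanishes for a.e. large $t$. So $U$ is locally Lipschitz, $\nabla U=\ell\nabla\psi$ a.e., and $Y_0=Z+\nabla U(Z)$.

For a.e. $z$ with $\ell=\ell(z)>0$, and with $e=\nabla\psi(z)$, we have
$$\psi(z+\ell e)=\psi(z)+\ell,\qquad U(z+se)\ge U(z)+\ell s-\frac{s^2}2\tag{A.3}$$
whenever $0\le s\le\ell$ and $z+se\in\Omega$. The equality comes from Step 1. For the inequality, (A.2) and convexity of $\Omega$ show that $\psi-\varphi_t$ is 1-Lipschitz on $\Omega$. Hence $\varphi_t$ is nondecreasing as one ascends a ray of $\psi$ in $\Omega$. Together with the ray of $\varphi_t$ found in Step 1, this gives
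$$\varphi_t(z+se)-\varphi_t(z)\ge\min\{s,(\ell-t)_+\}.$$
Integrating in $t$ proves (A.3).

**Step 3: the function $w:=U+|\cdot|^2/2$ is convex.** Suppose not. Then there are a segment $\{z+sv:s\in I\}\subset\Omega$, with $|v|=1$ and $I$ compact, and a number $\lambda>1$ such that $U(z+sv)+\lambda s^2/2$ rises strictly above its chord.

For all $p$ near the slope of that chord, $U(z+sv)+\lambda s^2/2-ps$ has a maximizer $s_p$ over $I$ in the interior of $I$. The maximizers are nonincreasing in $p$, so $a:=p-\lambda s_p$ is nonzero for some $p$. Move the origin to $z+s_pv$, normalize $U(0)=\psi(0)=0$, and reverse $v$ if necessary. We obtain
$$U(sv)\le as-\frac{\lambda s^2}2\quad\text{for small }|s|,\qquad a>0.\tag{A.4}$$

Let $\ell_0=\lim_{r\downarrow0}\operatorname{ess\,sup}_{B(0,r)}\ell$. Then $U$ is $(\ell_0+o(1))$-Lipschitz on $B(0,r)$, and (A.4) with $s<0$ gives $\ell_0\ge a>0$. Choose points $z_k\to0$ satisfying (A.3), with $\ell(z_k)\to\ell_0$ and $\nabla\psi(z_k)\to e_0$. Put $F(s)=\ell_0s-s^2/2$. Passing to the limit in (A.3) gives $\psi(\ell_0e_0)=\ell_0$, and, for small $s\ge0$ and all $x$,
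$$\psi(se_0)=s,\qquad U(se_0)\ge F(s),\qquad \psi(x)\ge\ell_0-|\ell_0e_0-x|.\tag{A.5}$$

For fixed $M>0$ and $s\downarrow0$,
$$U(\pm sv)\ge F(Ms)-(\ell_0+o(1))\,s\,|Me_0\mp v|.$$
Comparing with (A.4) gives $\pm a\ge\ell_0(M-|Me_0\mp v|)$. Letting $M\to\infty$, we find $a=\ell_0\,e_0\cdot v$. In particular, $e_0\cdot v>0$.

Since $F$ increases on $(-\infty,\ell_0]$, (A.5) implies $F(\psi(x))\ge\ell_0e_0\cdot x-|x|^2/2$ for $|x|\le\ell_0$. So $G:=U-F\circ\psi$ satisfies, for some $s_0>0$,
$$G(se_0)\ge0,\qquad G(sv)\le-\frac{(\lambda-1)s^2}2\qquad(0\le s\le s_0).\tag{A.6}$$
This is a contradiction if $v=e_0$.

Otherwise, let $\Delta$ be the triangle with vertices $0$, $s_0v$ and $s_0e_0$. Decrease $s_0$ so that $\Delta\subset\Omega$ and the side opposite $0$ lies in the open ball $B(\ell_0e_0,\ell_0)$. By (A.5), $\psi\ge2m$ on that side for some $m>0$. Put $\eta=(\lambda-1)m^2/2$ and
$$f=\min\{\max\{G,-\eta\},0\},\qquad g=\min\{\max\{\psi,m\},2m\}.$$
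We compute $\int f\,dg$ on each side.

- On $[0,s_0e_0]$, $f=0$.
- On the side opposite $0$, $g$ is constant.
- On $[0,s_0v]$, $g$ goes from $m$ to $2m$. It varies only where $\psi(sv)\ge m$. There $s\ge m$, so $f=-\eta$ by (A.6).

Therefore $\big|\oint_{\partial\Delta}f\,dg\big|=\eta m>0$.

However, $\nabla f$ and $\nabla g$ are a.e. multiples of $\nabla\psi$. By Fubini's theorem, for a.e. small $y\in\mathbb R^d$, the Jacobian of $(f,g)$ restricted to $\Delta+y$ vanishes a.e. Green's formula for Lipschitz functions gives $\oint_{\partial\Delta+y}f\,dg=0$. As $y\to0$, $f(\cdot+y)$ converges uniformly on $\partial\Delta$, and the tangential derivative of $g(\cdot+y)$ converges weakly-$*$. So $\oint_{\partial\Delta}f\,dg=0$, a contradiction.

Thus $Y_0=\nabla w(Z)$ with $w$ convex. The coupling is cyclically monotone, so $Z=T(Y_0)$. Together with Step 1, this proves (i).

**Step 4: the converse.** Let $Z=T(Y_0)$, so that $Y_0=\nabla w(Z)$ with $w$ convex and finite on $\Omega$. Set $U=w-|\cdot|^2/2$ and $\ell=|\nabla U|$. Then $\ell\in BV_{\rm loc}(\Omega)\cap L^\infty_{\rm loc}(\Omega)$. Since $T$ is $W_1$-optimal, Remark 2.1 gives $\nabla U=\ell\nabla\psi$ a.e. With $e=\nabla\psi(Z)$, the process (4.1) is $Y_t=Z+(\ell(Z)-t)_+e$.

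We use the following case of Anzellotti's coarea formula (Anzellotti, 1983, Proposition 2.7; see also Crasta and De Cicco, 2019, Section 4). Let $b$ be bounded and divergence free, and let $u\in BV_{\rm loc}\cap L^\infty_{\rm loc}$. Then $\operatorname{div}(ub)=\vartheta|Du|$ for a bounded Borel function $\vartheta$. For a.e. $t$, $\operatorname{div}(\mathbf 1_{\{u>t\}}b)=\vartheta|D\mathbf 1_{\{u>t\}}|$ with the same $\vartheta$.

Apply this with $u=\ell$ and $b=\partial_j\psi\,\mathbf e_i-\partial_i\psi\,\mathbf e_j$, where the $\mathbf e_i$ are coordinate vectors. Both $b$ and $\ell b$ are divergence free, so we may take $\vartheta=0$. Hence $\mathbf 1_{\{\ell>t\}}\nabla\psi$ is curl free for a.e. $t$, and for all $t\ge0$ by right continuity.

As $\Omega$ is convex, there are 1-Lipschitz functions $\varphi_t$ satisfying (A.2). Normalize them at a fixed point, which makes them right continuous in $t$ and jointly Borel. Extend them to $\mathbb R^d$ by projection onto $\overline\Omega$.

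We check that $\varphi_t\in\mathcal K(\mu_t)$. For $\theta\in(0,1)$, the map $(1-\theta)\operatorname{id}+\theta\nabla w$ has a Lipschitz inverse on its image. So $Z_\theta:=Z+\theta\ell(Z)e\in\Omega$ has a density. By Fubini's theorem, a.s. the formulas for $\nabla U$ and $\nabla\varphi_t$ hold at $Z_\theta$ for a.e. $\theta$.

If $\ell(Z)>0$, then $\nabla\psi(Z_\theta)=e$, and monotonicity of $\nabla w$ gives $\ell(Z_\theta)\ge(1-\theta)\ell(Z)$. Hence $\nabla\varphi_t(Z_\theta)=e$ for a.e. $\theta$ with $\theta\ell(Z)<\ell(Z)-t$. Integrating gives $\varphi_t(Y_t)-\varphi_t(Z)=|Y_t-Z|$. So $\varphi_t\in\mathcal K(\mu_t)$, and $(Y_t,Z)$ is optimal.

To see that $\mu_t$ has a density, we use a standard estimate for rays (cf. Caffarelli et al., 2002; Milne et al., 2021). If $[x-Le,x]$ and $[x'-Le',x']$ are rays of $\psi$ of length $L$, then
$$2L\le|x-x'+Le'|+|x'-x+Le|.$$
Squaring gives $L(x-x')\cdot(e-e')\le|x-x'|^2$. For $L>t$, therefore,
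$$|(x-te)-(x'-te')|\ge(1-t/L)|x-x'|.$$
So $Y_0$ is a Lipschitz function of $Y_t$ on $\{\ell(Z)\ge L\}$, while $Y_t=Z$ on $\{\ell(Z)\le t\}$. Letting $L\downarrow t$ shows that $\mu_t\ll\mathcal L^d$.

Finally, Proposition 3.1(i) gives $\nabla\varphi_t(Y_t)=\nabla\varphi_t(Z)=\mathbf 1_{\{\ell(Z)>t\}}e$, which equals $-\dot Y_t$ for a.e. $t$. Thus $Y$ is a solution. Its mean path length is $\mathbb E|T(Y_0)-Y_0|=J(\mu_0)$. ∎

### A.3. Proof of Proposition 5.1

**Step 1: a chain rule.** Let $Y$ be a solution. At $\mu_t$-a.e. point outside $\overline\Omega$, its velocity points toward a point of $\Omega$. By convexity, $\operatorname{dist}(Y_t,\Omega)$ cannot increase, so $Y_t\in\overline\Omega$.

For a.e. $t$, the map $s\mapsto Y_s\in L^1(\mathbb P)$ is differentiable at $t$, with derivative $-\nabla\varphi_t(Y_t)$. Since $\mu_t$ has a density, at such $t$ we have, for every Lipschitz $g$,
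$$\frac d{ds}\Big|_{s=t}\int g\,d\mu_s=-\int\nabla g\cdot\nabla\varphi_t\,d\mu_t.$$

Suppose $\Phi(s)=\max_g\{\int g\,d\mu_s-a(g)\}$, where the maximum is over a fixed family of 1-Lipschitz functions and $a$ does not depend on $s$. Then $\Phi$ is Lipschitz. The term corresponding to any maximizer $g_t$ at time $t$ touches $\Phi$ from below there. Hence
$$\Phi'(t)=-\int\nabla g_t\cdot\nabla\varphi_t\,d\mu_t\quad\text{for a.e. }t.\tag{A.7}$$
Write $J_t=J(\mu_t)$. By (A.7) and Proposition 3.1(i),
$$-J_t'=D_t:=\int|\nabla\varphi_t|^2d\mu_t=\int|\nabla\varphi_t|^2d\nu.\tag{A.8}$$

**Step 2: arrival in finite time.** By Lemma A.2, every ray of $\varphi_t$ in $\overline\Omega$ has length at most $CD_t^{1/d}$. The function $\varphi_t$ is also a Kantorovich potential between $(\mu_t-\nu)_+$ and $(\mu_t-\nu)_-$. An optimal plan between these measures moves mass along its rays. Writing $\|\cdot\|$ for the total variation norm, we get
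$$J_t\le CD_t^{1/d}\|\mu_t-\nu\|.$$

Let $A=\{|\nabla\varphi_t|=1\}$. In an optimal coupling, both ends of every nontrivial displacement lie in $A$ a.s. So $\mu_t=\nu$ off $A$, and $\mu_t(A)=\nu(A)\le D_t$. Thus $\|\mu_t-\nu\|\le2D_t$. With $\rho=d\mu_t/d\nu$, we also have
$$\|\mu_t-\nu\|=\int_A|\sqrt\rho-1|(\sqrt\rho+1)\,d\nu\le2\sqrt{H(\mu_t)D_t},\tag{A.9}$$
by Cauchy–Schwarz and $\int(\sqrt\rho-1)^2d\nu\le H(\mu_t)$. Consequently,
$$J_t\le CD_t^{1+1/d},\qquad J_t\le C\sqrt{H(\mu_t)}\,D_t^{1/2+1/d}.\tag{A.10}$$

The first bound gives $J_t'\le-cJ_t^{d/(d+1)}$. So $J_t=0$ for $t\ge t_*=CJ_0^{1/(d+1)}$. By (A.8), the samples are then at rest.

**Step 3: existence.** We use the implicit scheme of Jordan et al. (1998), starting from $\mu^{(0)}=\mu_0$. Given $\mu^{(n)}$ of finite entropy, consider
$$\int\Big(\varphi(y)+\frac{|x-y|^2}{2\epsilon}\Big)d\gamma(x,y)-\int\varphi\,d\nu.$$
Minimize over plans $\gamma$ on $\overline\Omega^2$ with first marginal $\mu^{(n)}$, and maximize over normalized 1-Lipschitz functions $\varphi$ on $\overline\Omega$. Both sets are compact and convex, so the minimax theorem gives a saddle point $(\gamma,\varphi)$. The second marginal $\mu^{(n+1)}$ minimizes $J+W_2^2(\cdot,\mu^{(n)})/(2\epsilon)$, and a 1-Lipschitz extension of $\varphi$ belongs to $\mathcal K(\mu^{(n+1)})$.

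We bound the entropy by the flow interchange method of Matthes et al. (2009). Let $S_r$ be the Fokker–Planck semigroup on $\overline\Omega$ with no-flux boundary condition and invariant measure $\nu$. Since $\Omega$ is convex and $D^2V\ge-\kappa I$, it is weakly continuous and satisfies $J(S_r\mu)\le e^{\kappa r}J(\mu)$ and
$$W_2^2(S_r\mu,\sigma)-W_2^2(\mu,\sigma)\le\int_0^r\big[2H(\sigma)-2H(S_u\mu)+\kappa W_2^2(S_u\mu,\sigma)\big]du$$
for all probability measures $\mu,\sigma$ on $\overline\Omega$ with $H(\sigma)<\infty$ (Ambrosio et al., 2014; Savaré, 2014).

Compare $\mu^{(n+1)}$ with the competitor $S_r\mu^{(n+1)}$, divide by $r$, and let $r\downarrow0$. Lower semicontinuity of $H$ gives
$$H(\mu^{(n+1)})-H(\mu^{(n)})\le\kappa\Big(\epsilon J(\mu^{(n+1)})+\tfrac12W_2^2(\mu^{(n+1)},\mu^{(n)})\Big)\le\kappa\epsilon J(\mu^{(n)}).\tag{A.11}$$

In particular, $\mu^{(n+1)}$ has a density. For $\gamma$-a.e. $(x,y)$, the point $y$ minimizes $\varphi+|x-\cdot|^2/(2\epsilon)$ and is an interior differentiability point of $\varphi$. So $y=x-\epsilon\nabla\varphi(y)$. It follows that $W_1(\mu^{(n+1)},\mu^{(n)})\le\epsilon$ and, for smooth $g$,
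$$\int g\,d(\mu^{(n+1)}-\mu^{(n)})=-\epsilon\int\nabla g\cdot\nabla\varphi\,d\mu^{(n+1)}+O(\epsilon^2).$$

By the Arzelà–Ascoli theorem, $\mu^{(\lceil t/\epsilon\rceil)}$ converges along some $\epsilon_k\to0$, locally uniformly in $t$, to a $W_1$-Lipschitz curve $\mu_t$. Summing (A.11) and using lower semicontinuity gives the inequality in Definition 5.1. Hence every $\mu_t$ has a density.

Lemma A.1 and Proposition 3.1(ii) now give $\partial_t\mu_t=\operatorname{div}(\mu_t\nabla\varphi_t)$, with $\varphi_t\in\mathcal K(\mu_t)$ for a.e. $t$. As in Huang and Malik (2024), we finish with the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous probability solution of the continuity equation with bounded Borel velocity consists of the marginals of a random integral curve of that velocity. Applying it on successive unit intervals and concatenating gives a dissipative solution. ∎

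### A.4. Proof of Theorem 5.1

**Proof of (i).** Call a Lipschitz field $\zeta$ on $\overline\Omega$ *solenoidal* if $\int\zeta\cdot\nabla g\,d\nu=0$ for every Lipschitz $g$. We claim that for $q\in C^2(\overline\Omega)$, solenoidal $\zeta$, and $Z$ equal to either $Y_\infty$ or $T(Y_0)$,
$$\Big|\mathbb E\big[(\nabla q+\zeta)(Y_0)\cdot(Y_0-Z)\big]-\int q\,d(\mu_0-\nu)\Big|\le C\big(\operatorname{Lip}(\nabla q)+\operatorname{Lip}(\zeta)\big)J_0^{1+\frac1{d+1}}.\tag{A.12}$$

Let $\Lambda=\int_0^{t_*}|\dot Y_t|\,dt$. By Cauchy–Schwarz and (A.8), $\mathbb E\Lambda^2\le t_*J_0$. Since $T$ minimizes the quadratic cost, $\mathbb E|Y_0-Z|^2\le t_*J_0$ for both choices of $Z$. Taylor's formula therefore handles the terms involving $q$.

For $Z=Y_\infty$, replacing $\zeta(Y_0)$ by $\zeta(Y_t)$ along the path gives
$$\Big|\mathbb E[\zeta(Y_0)\cdot(Y_0-Z)]-\int_0^{t_*}\!\!\int\zeta\cdot\nabla\varphi_t\,d\mu_t\,dt\Big|\le\operatorname{Lip}(\zeta)\,\mathbb E\Lambda^2.$$
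Since $\zeta$ is solenoidal, the inner integral equals $\int\zeta\cdot dR(\mu_t)$. By Proposition 3.1(ii), its absolute value is at most $\operatorname{Lip}(\zeta)J_0$.

For $Z=T(Y_0)$, we have $Y_0-Z=\nabla U(Z)$ with $U=w-|\cdot|^2/2$ Lipschitz on $\Omega$. So $\mathbb E[\zeta(Z)\cdot(Y_0-Z)]=0$. Replacing $\zeta(Z)$ by $\zeta(Y_0)$ costs at most $\operatorname{Lip}(\zeta)t_*J_0$. This proves (A.12).

Given $\xi$, solve the Neumann problem
$$\operatorname{div}(e^{-V}\nabla q)=\operatorname{div}(e^{-V}\xi)\text{ in }\Omega,\qquad\partial_nq=\xi\cdot n\text{ on }\partial\Omega.$$
Schauder estimates give $\|\nabla q\|_{C^1}\le C\|\xi\|_{C^2}$, and $\zeta=\xi-\nabla q$ is solenoidal. Subtracting the two instances of (A.12) proves (i).

**Proof of (ii).** Put $\delta=\sqrt{H(\mu_0)}$. Pinsker's inequality gives $J_0\le C\delta$. If $\delta=0$, nothing moves. Since $\Omega$ is bounded, we may assume that $\delta$ is positive and small. Set
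$$\tau=\delta^{15/16},\qquad r=\delta^{1/2},\qquad h=\delta^{5/4},\qquad\beta=\frac{2d}{d+2}<2.$$

**Step 1: little motion occurs after time $\tau$.** This is a finite-length argument of Łojasiewicz type. Let $M^2=\sup_tH(\mu_t)$, which is finite by Definition 5.1 and Proposition 5.1. By (A.10), $D_t\ge c(J_t/M)^\beta$. Using (A.8),
$$\int_0^\infty J_t\,dt\le CM^\beta\int_0^{J_0}j^{1-\beta}\,dj\le CM^\beta\delta^{2-\beta}.$$
Thus $M^2\le\delta^2+CM^\beta\delta^{2-\beta}$, which forces $M\le C\delta$. With (A.9), we obtain
$$\|\mu_t-\nu\|\le C\delta,\qquad D_t\ge c(J_t/\delta)^\beta\quad\text{for a.e. }t.\tag{A.13}$$

Since $J_t\le C\delta$, we also have $-J_t'\ge c(J_t/\delta)^2$. Hence $J_\tau\le C\delta^2/\tau$, and
$$\|Y_\infty-Y_\tau\|_{L^2}\le\int_\tau^\infty\sqrt{D_t}\,dt\le C\int_0^{J_\tau}(j/\delta)^{-\beta/2}dj\le C\delta(\delta/\tau)^{2/(d+2)}=C\delta^{1+\alpha}.\tag{A.14}$$

**Step 2: before time $\tau$, the velocity is close to a Lipschitz gradient field.** Fix a smooth probability density $\varrho$ with compact support in $\Omega$. For 1-Lipschitz $\varphi$, put
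$$\varphi^r(x)=\int\varphi((1-r)x+ry)\varrho(y)\,dy.$$
Then $\varphi^r$ is 1-Lipschitz, $\operatorname{Lip}(\nabla\varphi^r)\le C_0/r$, and $|\varphi^r-\varphi|\le Cr$ on $\overline\Omega$. Jensen's inequality, convexity of $\Omega$ and a change of variables give
$$\int|\nabla\varphi^r|^2d\nu\le(1+Cr)\int|\nabla\varphi|^2d\nu.$$

Let $\mathcal G$ be the set of 1-Lipschitz functions $g$ on $\mathbb R^d$ with $g(0)=0$ and $\operatorname{Lip}(\nabla g)\le C_0/r$. It is compact in $C^1_{\rm loc}$. Define
$$\widetilde J_t=\max_{g\in\mathcal G}\Big\{\int g\,d(\mu_t-\nu)-h\int|\nabla g|^2d\nu\Big\},$$
and choose maximizers $g_t$ measurably. Testing with $\varphi_t^r-\varphi_t^r(0)$ and using (A.13) gives, for a.e. $t$,
$$J_t-Cr\delta-h(D_t+Cr)\le\widetilde J_t\le J_t-h\int|\nabla g_t|^2d\nu.$$
Consequently, using (A.13) once more,
$$0\le J_t-\widetilde J_t\le C\delta^{5/4},\qquad\int|\nabla g_t|^2d\mu_t\le D_t+C\delta^{1/4}.$$
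The first estimate extends to all $t$ by continuity.

Applying (A.7) to $\widetilde J$ and using (A.8), we find
$$\int|\nabla\varphi_t-\nabla g_t|^2d\mu_t=D_t+2\widetilde J_t'+\int|\nabla g_t|^2d\mu_t\le2(\widetilde J_t-J_t)'+C\delta^{1/4}.$$
The integral of the left side over $[0,\tau]$ is therefore at most $C\delta^{19/16}$.

Let $\Psi=\int_0^\tau g_t\,dt$. By Cauchy–Schwarz and $|Y_t-Y_0|\le t$,
$$\|Y_\tau-Y_0+\nabla\Psi(Y_0)\|_{L^2}\le C(\tau\delta^{19/16})^{1/2}+C\tau^2/r\le C\delta^{17/16}.\tag{A.15}$$

**Step 3: comparison with Brenier's map.** We use a stability argument due to Ambrosio (see Gigli, 2011). Let $\Theta=|\cdot|^2/2-\Psi$. Since $\alpha<1/16$, (A.14) and (A.15) give
$$\|Y_\infty-\nabla\Theta(Y_0)\|_{L^2}\le C\delta^{1+\alpha}.$$

For small $\delta$, $\operatorname{Lip}(\nabla\Psi)\le C_0\tau/r\le1/2$. So $\frac12I\le D^2\Theta\le\frac32I$. If $\Theta^*$ is the convex conjugate, then $\Gamma(x,z):=\Theta(x)+\Theta^*(z)-x\cdot z$ satisfies
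$$\tfrac13|z-\nabla\Theta(x)|^2\le\Gamma(x,z)\le|z-\nabla\Theta(x)|^2.$$
Brenier's coupling maximizes $\mathbb E[Y_0\cdot Z]$ among couplings with $Z\sim\nu$. Hence $\mathbb E\Gamma(Y_0,T(Y_0))\le\mathbb E\Gamma(Y_0,Y_\infty)$, and
$$\|T(Y_0)-\nabla\Theta(Y_0)\|_{L^2}\le\sqrt3\,\|Y_\infty-\nabla\Theta(Y_0)\|_{L^2}.$$
The triangle inequality gives $\|Y_\infty-T(Y_0)\|_{L^2}\le C\delta^{1+\alpha}$, which is (ii). ∎

### A.5. Proof of Theorem 5.2

Translate so that $0\in\Omega$, and put $r=\delta^{1/(d+2)}$. Let $\varrho$ be a smooth probability density supported in the unit ball, and set $\varrho_r=r^{-d}\varrho(\cdot/r)$. Define
$$\mu_0=\nu-\delta\,\partial_1\varrho_r\,\mathcal L^d.$$
The perturbation has integral zero and supremum norm $O(r)$. For small $\delta$, $\mu_0$ therefore has a smooth positive density on $\Omega$, and $d\mu_0/d\nu\to1$ uniformly. For Lipschitz $g$,
$$\int g\,d(\mu_0-\nu)=\delta\int\partial_1g\,\varrho_r\,dx.\tag{A.16}$$
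So $J(\mu_0)=\delta$, with potential $g(x)=x_1$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $0$. Put
$$u(x)=-\tfrac12\chi(x)\log(|x|^2+r^2),\qquad q=x_1u,$$
$$\zeta=-e^{V-V(0)}\big(\partial_2(x_2u),\,-\partial_1(x_2u),\,0,\dots,0\big).$$
The field $e^{-V}\zeta$ is compactly supported and divergence free, so $\zeta$ is solenoidal.

Uniformly in small $r$,
$$|x||u|+|x||\nabla u|\le C,\qquad |u|+|\nabla u|+|x||D^2u|\le C/r.$$
Hence $\nabla q=u\,\mathbf e_1+O(1)$ and $\zeta=-u\,\mathbf e_1+O(1)$. It follows that
$$|\nabla q+\zeta|\le C,\qquad\operatorname{Lip}(\nabla q)+\operatorname{Lip}(\zeta)\le C/r.$$
Also, $\partial_1q\ge\log(1/r)-C$ on $B(0,r)$.

By (A.12) and (A.16), every solution satisfies
$$C\,\mathbb E|Y_\infty-Y_0|\ge\delta\big(\log(1/r)-C\big)-Cr^{-1}\delta^{1+\frac1{d+1}}.$$
The last term equals $C\delta r^{1/(d+1)}=o(\delta)$, and $\log(1/r)=\frac1{d+2}\log(1/\delta)$. This proves the theorem. ∎
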